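# On the greedy bound for inner independence systems and packing instances

Claude

*Autonomous unpublished manuscript*

**Abstract**

De Vries, Raach, and Vohra (2025) determined the worst-case ratio of the greedy algorithm when it runs on an inner approximation of the feasible set. For independence systems with nonnegative linear objectives, the ratio is a generalized rank-quotient. For packing instances with nonnegative, nondecreasing, separable, discrete concave objectives, it is a generalized height-quotient. We prove both theorems in full by one short induction that deletes a single unit from the comparison solution. The proof does not sort marginal values, decompose the objective into level sets, or sum by parts, and it applies to every tie-breaking rule.

**KEYWORDS**

augmentation, greedy algorithm, independence systems, inner approximation, packing problems

## 1 | INTRODUCTION

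Consider the problem of finding an independent set of maximum value, where the elements have nonnegative values. Jenkyns (1976) and Korte and Hausmann (1978) proved that the worst-case ratio of the greedy algorithm is the rank-quotient of the independence system. Malinov and Kovalyov (1980) obtained the corresponding result for nonnegative, nondecreasing, separable, discrete concave objectives on downward closed sets of integer vectors.

Milgrom (2017) and de Vries and Vohra (2020) studied what happens when the algorithm is confined to a matroid inside the feasible family. De Vries et al. (2025) allowed any inner independence system or inner packing instance, and identified the exact worst-case ratio $\omega$ (their Theorems 2 and 16). Their proofs follow Korte and Hausmann: they write the objective as a nonnegative combination of unweighted objectives and analyze the greedy output for each of these.

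This paper gives a proof that leaves the objective in one piece. Imagine that each greedy step takes one unit of time and that its gain accrues evenly during that time. We show the following.

> If a comparison solution consists of $s$ units, then by time $\omega s$ the greedy algorithm has earned at least $\omega$ times the value of that solution.

The reason is that, before time $\omega s$, some unit of the comparison solution is still available to the algorithm. The last time interval of length $\omega$ pays for this unit, and induction on $s$ pays for the others. Comparing greedy steps with available units is a classical idea, whose sources we discuss in Section 4. Our contribution is the induction hypothesis at the fractional time $\omega s$, which makes this one comparison sufficient.

### 1.1 | A motivating example

We illustrate the accounting on the feasible sets of Example 1 in de Vries et al. (2025).

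**Example 1.** Let $D$ consist of the nonnegative integer vectors below $(10,2)$ or below $(0,3)$, and let $G$ consist of those below $(10,2)$. Here $\omega=\frac23$. Suppose that units of the first coordinate are worthless, while successive units of the second are worth $6,3,3,0,0,\dots$. The best point of $D$ is $(0,3)$, with value $12$.

On $G$, the first two greedy steps gain $6$ and $3$. During the intervals $[0,\frac23]$, $[\frac23,\frac43]$, and $[\frac43,2]$, the algorithm therefore earns $4$, $3$, and $2$. These amounts are at least $\frac23$ of the values $6$, $3$, and $3$ of the three units of $(0,3)$. Thus two greedy steps pay for three optimal units, one interval for each.

### 1.2 | Outline of the paper

Section 2 proves the theorem for packing instances. Section 3 specializes it to independence systems with an acceptable set. Section 4 compares the argument with earlier proofs, and Section 5 concludes. The proofs use no results from the literature.

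## 2 | GREEDY ALGORITHM AND INNER PACKING INSTANCES

Vectors are compared componentwise. We write $|x|:=\sum_i x_i$, denote the $i$-th unit vector by $e^i$, and use $x\wedge y$ and $x\vee y$ for the componentwise minimum and maximum.

> **Definition.** A **packing instance** is a finite, nonempty, downward closed subset $D$ of $\mathbb Z^n_{\ge0}$. A point $x\in D$ is **maximal** if no $x+e^i$ lies in $D$. Let $l(D)$ be the least value of $|x|$ over the maximal points, and let $r(D):=\max_{x\in D}|x|$. For $\alpha\in\mathbb Z^n_{\ge 0}$, the **truncation** $D_\alpha$ is $\{x\in D: x\le\alpha\}$.

> **Definition.** The **generalized height-quotient** of packing instances $D\neq\{\mathbf 0\}$ and $G$ is
> $$\omega(D,G):=\min_{\alpha:\ r(D_\alpha)>0}\ \frac{l(G_\alpha)}{r(D_\alpha)}.$$

The minimum exists because only finitely many ratios occur. Taking for $\alpha$ a unit vector in $D$ shows that $0\le\omega(D,G)\le1$.

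Let $\mathcal C$ be the class of functions $f(x)=\sum_i f_i(x_i)$ in which every $f_i:\mathbb Z_{\ge0}\to\mathbb R_+$ is nondecreasing and has nonincreasing increments. Every $f\in\mathcal C$ thus satisfies

$$f(x+e^i)-f(x)\ \ge\ f(y)-f(y-e^i)\qquad\text{whenever } x_i<y_i. \tag{1}$$

**Algorithm 1. Greedy algorithm on $G$**

1. Start at $x=\mathbf 0$.
2. While $x$ is not maximal in $G$, move to a point $x+e^i\in G$ with the largest value of $f$.
3. Return $x$.

Let $V^{\mathrm{greedy}}(G,f)$ be the least value of an output over all ways of breaking ties, and let $V^*(D,f):=\max_{y\in D}f(y)$. The intended case is that of an **inner** instance $G\subseteq D$, but the proof does not need this inclusion.

**Theorem 2.** *Let $D,G\subset\mathbb Z^n_{\ge0}$ be packing instances with $D\ne\{\mathbf 0\}$. Then*

$$\min_{f\in\mathcal C:\ V^*(D,f)>0}\ \frac{V^{\mathrm{greedy}}(G,f)}{V^*(D,f)}=\omega(D,G).$$

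*Proof.* Write $\omega:=\omega(D,G)$.

*Some objective has ratio at most $\omega$.* Let $\alpha$ attain $\omega$ and put $f(x):=|x\wedge\alpha|$. Then $f\in\mathcal C$ and $V^*(D,f)=r(D_\alpha)>0$. Choose a maximal point $b$ of $G_\alpha$ with $|b|=l(G_\alpha)$. No step gains more than $1$, so the algorithm may begin by walking to $b$. Its output $x$ then satisfies $b\le x\wedge\alpha\in G_\alpha$. Hence $x\wedge\alpha=b$ and $f(x)=l(G_\alpha)$.

*Every objective has ratio at least $\omega$.* Fix $f\in\mathcal C$ and any greedy run $\mathbf 0=x^0,x^1,\dots,x^m$, so that $|x^k|=k$. Set $F(k):=f(x^k)$, and extend $F$ linearly between consecutive integers and as a constant beyond $m$. Since $F\le f(x^m)$, it suffices to prove

$$F(\omega|y|)\ \ge\ \omega f(y)\qquad\text{for all } y\in D. \tag{2}$$

We use induction on $|y|$. If $\omega|y|=0$, then (2) holds because $f\ge0$ and $\omega\le1$. Otherwise, let $x^k$ be the last iterate with $k<\omega|y|$, and put $\alpha:=x^k\vee y$. Since

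$$|x^k|<\omega|y|\le\omega\, r(D_\alpha)\le l(G_\alpha),$$

the point $x^k$ is not maximal in $G_\alpha$. So there is an $i$ with $x^k+e^i\in G$ and $x^k_i<y_i$. In particular, the run continues past $x^k$, and the choice of $k$ gives $\omega|y|\le k+1$.

For every $j\le k$ we have $x^j\le x^k$, hence $x^j+e^i\in G$ and $x^j_i<y_i$. The greedy rule and (1) give

$$f(x^{j+1})-f(x^j)\ \ge\ f(x^j+e^i)-f(x^j)\ \ge\ f(y)-f(y-e^i)=:\delta.$$

Thus $F$ has slope at least $\delta$ throughout $[0,\omega|y|]$. Applying the induction hypothesis to $y-e^i\in D$, we obtain

$$F(\omega|y|)\ \ge\ F(\omega|y|-\omega)+\omega\delta\ \ge\ \omega f(y-e^i)+\omega\delta\ =\ \omega f(y).\qquad\blacksquare$$

The published theorem concerns **normal** packing instances, that is, those containing every unit vector.

**Corollary 3** (de Vries et al., 2025, Theorem 16). *Let $G\subseteq D$ be packing instances with $D$ normal. Then*

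$$\min_{f\in\mathcal C\setminus\{0\}}\frac{V^{\mathrm{greedy}}(G,f)}{V^*(D,f)}=\min_{\alpha\in\mathbb Z^n_{\ge0}\setminus\{\mathbf 0\}}\frac{l(G_\alpha)}{r(D_\alpha)}.$$

*Proof.* By normality, $r(D_\alpha)>0$ exactly when $\alpha\ne\mathbf 0$. Moreover, $V^*(D,f)=0$ forces $f(\mathbf 0)=f(e^i)=0$ for all $i$, and then $f=0$ by monotonicity and concavity. So both minima are those of Theorem 2. ∎

The zero function is omitted only because its ratio is undefined. The case $G=D$ is the theorem of Malinov and Kovalyov (1980), as stated in de Vries et al. (2025, Theorem 14).

## 3 | INNER INDEPENDENCE SYSTEMS

We now restrict Theorem 2 to binary vectors. Because it does not require $G\subseteq D$, it also covers prior information about where the optimum lies.

> **Definition.** An **independence system** on $E=\{1,\dots,n\}$ is a nonempty family $\mathcal J\subseteq2^E$ closed under taking subsets. A **basis** of $S\subseteq E$ is an inclusionwise maximal subset of $S$ belonging to $\mathcal J$. The least and greatest sizes of such a basis are $l_{\mathcal J}(S)$ and $r_{\mathcal J}(S)$.

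> **Definition.** An **acceptable set** for an independence system $\mathcal I$ is any family $\mathcal O\subseteq\mathcal I$. We write $\mathcal O^\subseteq$ for the family of all subsets of members of $\mathcal O$.

For $v\in\mathbb R^E_+$, let $V^*(\mathcal O,v):=\max_{O\in\mathcal O}\sum_{i\in O}v_i$. In this setting, the greedy algorithm scans $E$ in order of nonincreasing value and accepts each element that keeps the current set in $\mathcal J$. Let $V^{\mathrm{greedy}}(\mathcal J,v)$ be the least value of its output over all such orders.

**Corollary 4** (de Vries et al., 2025, Theorem 2). *Let $\mathcal J\subseteq\mathcal I$ be independence systems on $E$, and let $\mathcal O\subseteq\mathcal I$ be an acceptable set whose members cover $E$. Then*

$$\min_{v\in\mathbb R^E_+\setminus\{\mathbf 0\}}\frac{V^{\mathrm{greedy}}(\mathcal J,v)}{V^*(\mathcal O,v)}=\min_{\emptyset\ne S\subseteq E}\frac{l_{\mathcal J}(S)}{r_{\mathcal O^\subseteq}(S)}.$$

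*Proof.* Let $G$ and $D$ consist of the characteristic vectors of the members of $\mathcal J$ and $\mathcal O^\subseteq$, respectively. If $\alpha$ has support $S$, then $l(G_\alpha)=l_{\mathcal J}(S)$ and $r(D_\alpha)=r_{\mathcal O^\subseteq}(S)$. The latter is positive exactly when $S\neq\emptyset$, so the right-hand side is $\omega(D,G)$.

For $v\neq\mathbf 0$ and $f(x):=\sum_i v_ix_i$, we have $V^*(D,f)=V^*(\mathcal O,v)>0$. An element rejected during a scan can never be added later, so every scan yields a run of Algorithm 1. Theorem 2 now gives "$\ge$".

For equality, take a minimizing $S$, let $v=\mathbf 1_S$, and scan a smallest $\mathcal J$-basis of $S$ first. The output has value $l_{\mathcal J}(S)$, while $V^*(\mathcal O,v)=r_{\mathcal O^\subseteq}(S)$. ∎

Setting $\mathcal J=\mathcal O=\mathcal I$ gives the theorem of Jenkyns (1976) and Korte and Hausmann (1978).

## 4 | COMPARISON TO EARLIER PROOFS

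The extremal objective in the proof of Theorem 2 is not new. Up to scaling, it is that of de Vries et al. (2025), which extends the zero-one values of Korte and Hausmann (1978). The simplification concerns the lower bound.

### 4.1 | Proofs by level sets

The simplest earlier proof known to us is that of Korte and Hausmann, as adapted by de Vries et al. For packing instances it has four parts:

1. Sort all pairs of a coordinate and a unit of that coordinate by marginal value, and convert the initial segments into a chain of truncation vectors.
2. Sum by parts to express $f(x)$ through the numbers $|x\wedge\alpha|$ along this chain.
3. Show that the greedy output, truncated at each such $\alpha$, is maximal in $G_\alpha$.
4. Apply the definition of $\omega$ to each term and add up.

Parts 1 and 2 can be rephrased as an integral over thresholds, or as repeated subtraction of the smallest positive value. These versions still decompose the objective, and they still need an analysis of the algorithm on every level set.

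The proof of (2) dispenses with parts 1 to 3. Its only auxiliary function joins the greedy values by line segments. Its induction step applies the definition of $\omega$ at $x^k\vee y$ and then compares the greedy move with one other feasible move. Multiple units and concavity require no extra construction, since they enter only through (1).

Ties also need no attention. In part 3, the sorted order must be matched to the run, or tied levels must be merged. For example, let $G=\{\mathbf 0,e^1,e^2\}$ and $f(x)=|x|$. The chain may start at $\alpha=e^1$ while the algorithm returns $e^2$, whose truncation $\mathbf 0$ is not maximal in $G_\alpha$. Our induction has no sorted order to match.

The saving is greatest for packing instances. For independence systems the level-set proof is already short, and the gain is in the number of ingredients more than in length.

### 4.2 | Proofs by augmentation and charging

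When $G=D$ is a matroid, $\omega=1$ and no interpolation is needed. Our argument is then a form of the familiar augmentation proof that the greedy algorithm is optimal; see Rado (1957) and Gale (1968).

Beyond matroids, the closest idea is the charging argument of Calinescu et al. (2011, Appendix B), also used by Gupta et al. (2010, Lemma 3.2). It gives the ratio $1/(p+1)$ for monotone submodular objectives on systems of rank-quotient at least $1/p$. It partitions the comparison set into blocks and charges each block to a greedy step at which its elements were available. We borrow this comparison with available elements.

A partition into blocks of size at most $p$ need not exist when $p$ is fractional. In Example 1, three units would have to be charged to two profitable steps, with $p=\frac32$. One must then split units or average the charges over several steps. Statement (2) removes both the partition and this bookkeeping, because every unit receives a time interval of the same length. Viewing greedy values as a curve is itself a familiar device for knapsack constraints; see, for example, Baliga et al. (2026, Section 5). We have not seen induction (2) used for the rank-quotient or the height-quotient.

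Two further approaches treat special cases with more preparation. De Vries and Vohra (2020) handle inner matroids by perturbing the values in a minimal counterexample. Disser and Weckbecker (2024) recover the classical rank-quotient bound from their theory of $\gamma$-$\alpha$-augmentable functions.

## 5 | CONCLUSION

We derived the exact greedy ratios for inner independence systems and inner packing instances from the single inequality $F(\omega|y|)\ge\omega f(y)$ and the usual extremal objective. The definition of $\omega$ supplies an available unit of $y$, the greedy rule pays for that unit, and induction handles the rest.
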